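\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\Dmax}{\Delta^{\max}_{\mathrm{opt}}}
\newcommand{\Dmin}{\Delta^{\min}_{\mathrm{opt}}}
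\newcommand{\Dmaxi}[1]{\Delta^{\max,#1}_{\mathrm{opt}}}
\newcommand{\Dmini}[1]{\Delta^{\min,#1}_{\mathrm{opt}}}
\newcommand{\Dch}[1]{\Delta^{#1}_{\mathrm{change}}}

\title{A Short Proof of the \texttt{GLR-CUCB} Regret Bound for Piecewise-Stationary Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Zhou, Wang, Varshney and Lim for \texttt{GLR-CUCB}, an algorithm for piecewise-stationary combinatorial semi-bandits. After tuning, the bound has order $\sqrt{NKT\log T}$ for $N$ segments, $K$ base arms and $T$ rounds. The original argument imports two guarantees for the change-point detector, one for false alarms and one for delay, and combines them in a recursion of conditional expectations. We replace both by one deviation inequality, which we prove directly at the algorithm's own threshold. On the event where it holds, a triangle inequality shows that every change is detected in time, so we never condition on earlier detections. The proof improves one constant and needs weaker assumptions. We also correct a rounding error in the stated cost of forced exploration, and show by an example that the correction is necessary.
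\end{abstract}

\section{Introduction}
\label{sec:intro}
In a multi-armed bandit, a model that goes back to \citet{thompson}, an agent learns which action is best from the rewards of the actions it tries. In a combinatorial semi-bandit, an action is a set of base arms, and the agent sees the reward of each member. The \texttt{CUCB} algorithm of \citet{chen} handles the stationary version of this problem by passing upper confidence bounds to an optimization oracle.

When the reward distributions change at unknown times, old observations must be forgotten. \emph{Passively adaptive} methods do so at a fixed rate \citep{garivier}. \emph{Actively adaptive} methods run a change-point detector and restart when it fires \citep{liu,cao,bk}. \citet{zhou} brought the active approach to combinatorial semi-bandits with \texttt{GLR-CUCB}, which pairs \texttt{CUCB} with the Bernoulli generalized likelihood ratio (GLR) test. Their main theorem, Theorem~4.2 of that paper, bounds its regret and is our subject. We do not revisit their complementary lower bound.

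Much of the original proof lies outside that paper. Its false-alarm bound uses a lemma of \citet{bk}, which rests on the hierarchical mixture martingales of \citet{kk}. A second imported lemma bounds the probability of a late detection, given that all earlier detections succeeded. The regret is then unrolled one change-point at a time. Later analyses \citep{bkms,huang,gerogiannis} still treat false alarms and delay as two probabilistic problems. The modular analyses of \citet{huang} and \citet{gerogiannis} take both detector guarantees as inputs. They also withhold forced samples from the learner, which \texttt{GLR-CUCB} does not do.

The closest precedents for our argument concern sub-Gaussian scan statistics. \citet{maillard} bases the analysis of a detector on concentration that is uniform over both the split and the sample size. \citet{gafni} use one concentration event to control both spurious restarts and delay. They obtain it from a union bound, with a threshold chosen large enough to pay for it. The threshold of \texttt{GLR-CUCB} grows only like $\frac32\log n$, and at that level a union bound over all splits and sample sizes diverges.

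This paper makes the following contributions.
\begin{itemize}
\item We prove a two-block deviation inequality at this threshold in about a page (Lemma~\ref{lem:blocks}). For i.i.d.\ samples it is the inequality behind the false-alarm bound of \citet{bk}. Our simplification is that, once the split is fixed, only the second block needs a time-uniform bound, and one beta integral supplies it.
\item We use the same inequality for the delay (Lemma~\ref{lem:detect}). It holds whether or not earlier restarts were well timed. One union bound therefore replaces the separate delay estimate, the conditioning and the recursion.
\item We recover the finite-time bound with its constants, subject to a necessary rounding correction (Remark~\ref{rem:round}). The failure term improves by a factor of three, the spacing assumption is weaker, and rewards need not be independent over time.
\end{itemize}

The individual tools are known. The arcsine mixture is due to \citet{kt}; see \citet{oj} for its use with bounded variables. Turning a tail bound into a variable of mean at most one is calibration in the sense of \citet{shafer}. The same calibrating function, mixture and summable weights appear in \citet{saha}, who use them to design and analyze different detectors. The count of bad rounds in Lemma~\ref{lem:ucb} is the usual one for \texttt{CUCB} \citep{chen}.

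Section~\ref{sec:pf} describes the model and the detector, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:ub} states the theorem and the three lemmas behind it, and Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation and Background}
\label{sec:pf}

\subsection{Piecewise-Stationary Combinatorial Semi-Bandits}
Let $\mK=\{1,\dots,K\}$ be the base arms and $\mF\subseteq2^{\mK}$ the super arms, with each base arm in some super arm. In round $t\le T$ the agent picks $S_t\in\mF$ and observes $X_{k,t}\in[0,1]$ for $k\in S_t$. Let $\mH_t$ be the $\sigma$-field of everything up to and including the choice of $S_t$. For $t>T$ it contains the whole run. Our only probabilistic assumption is
\begin{equation}
\label{eq:mean}
\E[X_{k,t}\mid\mH_t]=\mu_{k,t},
\end{equation}
which holds in the piecewise i.i.d.\ model of \citet{zhou}. The mean vector $\bm\mu_t=(\mu_{k,t})_k$ is deterministic and equals $\bm\mu^i$ on the $i$th segment $(\nu_{i-1},\nu_i]$, where $0=\nu_0<\dots<\nu_N=T$.

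The expected reward of $S$ under means $\bm\mu$ is $r_{\bm\mu}(S)$. We keep the three structural assumptions of \citet{zhou}.
\begin{assumption}[Monotonicity]
\label{as:mon}
If $\bm\mu\ge\bm\mu'$ coordinatewise, then $r_{\bm\mu}(S)\ge r_{\bm\mu'}(S)$ for all $S\in\mF$.
\end{assumption}
\begin{assumption}[$L$-Lipschitz]
\label{as:lip}
For all $\bm\mu,\bm\mu'$ and $S\in\mF$, we have $|r_{\bm\mu}(S)-r_{\bm\mu'}(S)|\le L\big(\sum_{k\in S}(\mu_k-\mu'_k)^2\big)^{1/2}$.
\end{assumption}
\begin{assumption}[$\alpha$-approximation oracle]
\label{as:oracle}
For a fixed $\alpha\in(0,1]$, the super arm $S=\mathrm{Oracle}_\alpha(\bm\mu)$ satisfies $r_{\bm\mu}(S)\ge\alpha\max_{S'\in\mF}r_{\bm\mu}(S')$.
\end{assumption}
These assumptions are also applied to vectors of confidence bounds. If $r$ is defined only on $[0,1]^K$, truncate those bounds at $1$; the proof is unaffected.

\begin{definition}
The expected $\alpha$-approximation regret is
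\[
\mR(T)=\E\sum_{t=1}^T\Big(\alpha\max_{S\in\mF}r_{\bm\mu_t}(S)-r_{\bm\mu_t}(S_t)\Big).
\]
\end{definition}

\subsection{The Generalized Likelihood Ratio Change-Point Detector}
Let $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, with the usual conventions at $0$ and $1$. Given $Y_1,\dots,Y_n\in[0,1]$, write $\bar Y_{a:b}$ for the average of $Y_a,\dots,Y_b$, and for $1\le s<n$ put
\[
Z_{s,n}(\lambda,\lambda')=s\,\kl(\bar Y_{1:s},\lambda)+(n-s)\,\kl(\bar Y_{s+1:n},\lambda').
\]
Expanding the logarithms gives
\begin{equation}
\label{eq:pool}
Z_{s,n}(\lambda,\lambda)=Z_{s,n}(\bar Y_{1:n},\bar Y_{1:n})+n\,\kl(\bar Y_{1:n},\lambda)\ \ge\ Z_{s,n}(\bar Y_{1:n},\bar Y_{1:n}).
\end{equation}

\begin{definition}
The detector with level $\delta\in(0,1)$ \emph{fires} on $Y_1,\dots,Y_n$ if $Z_{s,n}(\bar Y_{1:n},\bar Y_{1:n})\ge\beta(n,\delta)$ for some $1\le s<n$, where
\[
\beta(n,\delta)=2\mQ\Big(\tfrac12\log\frac{3n^{3/2}}\delta\Big)+6\log(1+\log n).
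\]
\end{definition}
Here $\mQ$ is the threshold function of \citet{kk}. With $h(v)=v-\log v$ for $v\ge1$, it is
\[
\mQ(x)=2\tilde h\Big(\frac{h^{-1}(1+x)+\log(\pi^2/3)}2\Big),\qquad
\tilde h(y)=\begin{cases}
e^{1/h^{-1}(y)}h^{-1}(y),&y\ge h(1/\log\frac32),\\[2pt]
\frac32(y-\log\log\frac32),&\text{otherwise}.
\end{cases}
\]
The two branches of $\tilde h$ agree where they meet, and each is increasing and at least $y$ for $y\ge0$. Hence $\beta(n,\delta)$ increases with $n$, and
\begin{equation}
\label{eq:Q}
\mQ(x)\ge h^{-1}(1+x)+\log(\pi^2/3).
\end{equation}
The proof of the theorem uses nothing else about $\mQ$.

\subsection{Classical Inequalities}
A \emph{stream} is a sequence $Y_1,Y_2,\ldots\in[0,1]$ adapted to a filtration $(\mG_j)_{j\ge0}$. Its conditional means are $\theta_j=\E[Y_j\mid\mG_{j-1}]$. We use the following textbook facts.
\begin{itemize}
\item \emph{Ville.} A nonnegative supermartingale with initial mean at most $1$ ever reaches $c>0$ with probability at most $1/c$.
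\item \emph{Hoeffding--Azuma.} For a stream, $x\ge0$ and either sign, $\Prob\big(\pm\sum_{j\le n}(Y_j-\theta_j)>x\big)\le e^{-2x^2/n}$.
\item \emph{Pinsker.} $\kl(x,y)\ge2(x-y)^2$.
\item \emph{Gamma function.} $m!\le e\sqrt m\,(m/e)^m$ for $m\ge1$, and $\psi=\Gamma'/\Gamma$ is concave on $(0,\infty)$.
\end{itemize}

\section{The \texttt{GLR-CUCB} Algorithm}
\label{sec:alg}
Algorithm~\ref{alg} stores, for each base arm $k$, the rewards observed since the last restart $\tau$. Their number is $n_k$ and their average is $\hat\mu_k$. A block of $K$ forced rounds recurs with period $M$. For an exploration parameter $p\in(0,1)$, \citet{zhou} take $M=\lfloor K/p\rfloor$. We allow any real $M\in[K,K/p]$, which covers both their choice and the unrounded period $K/p$.

\begin{algorithm}[ht]
\caption{\texttt{GLR-CUCB} \citep{zhou}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, parameters $p,\delta\in(0,1)$, period $M\in[K,K/p]$.
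\STATE Set $\tau\leftarrow0$ and start with empty histories.
\FOR{$t=1,\dots,T$}
\IF{$t-\tau=\lceil jM\rceil+k$ for some integer $j\ge0$ and some $k\in\mK$}
\STATE Choose any $S_t\ni k$, possibly at random (a \emph{forced} round).
\ELSE
\STATE $S_t\leftarrow\mathrm{Oracle}_\alpha(\UCB)$, where $\UCB(k)=\hat\mu_k+\sqrt{3\log(t-1-\tau)/(2n_k)}$.
\ENDIF
\STATE Play $S_t$ and append $X_{k,t}$ to the history of each $k\in S_t$.
\IF{the detector fires on one of the updated histories}
\STATE Erase all histories and set $\tau\leftarrow t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\tau_0=0$ and let $\tau_i$ be the $i$th restart time, or $\infty$ if there is none. The $i$th \emph{epoch} consists of the rounds in $(\tau_{i-1},\tau_i]$. Counting multiples of $M$ in an interval gives three properties of the schedule.
\begin{itemize}
\item[(S1)] The first $K$ rounds of an epoch are forced, and they sample every base arm.
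\item[(S2)] At most $K+Ku/M$ of the first $u$ rounds of an epoch are forced.
\item[(S3)] Any $d$ consecutive rounds of an epoch sample each base arm at least $\lfloor d/M\rfloor$ times.
\end{itemize}

\section{Regret Upper Bound}
\label{sec:ub}
The gap of $S$ in segment $i$ is $\alpha\max_{S'}r_{\bm\mu^i}(S')-r_{\bm\mu^i}(S)$, and $S$ is \emph{bad} if its gap is positive. Let $\Dmini i$ and $\Dmaxi i$ be the smallest and largest gaps of bad super arms.\footnote{\citet{zhou} also count a zero gap as bad, which can only enlarge the bound. A segment with no bad super arm incurs no positive regret; for it we set $\Dmaxi i=0$ and $\Dmini i=\infty$.} Put $\Dmax=\max_i\Dmaxi i$ and $\Dmin=\min_i\Dmini i$. The size of the $i$th change is $\Dch i=\max_k|\mu_k^{i+1}-\mu_k^i|$.

\begin{assumption}
\label{as:gap}
Let $d_0=d_N=0$ and
\[
d_i=\left\lceil\frac{4K\beta(T,\delta)}{p\,(\Dch i)^2}+\frac Kp\right\rceil\qquad(1\le i<N).
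\]
The segments satisfy $\nu_i-\nu_{i-1}\ge d_{i-1}+d_i$ for $1\le i\le N$.
\end{assumption}
This is implied by Assumption~4.1 of \citet{zhou}, which requires length at least $2\max\{d_{i-1},d_i\}$.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:mon}--\ref{as:oracle} and~\ref{as:gap}, Algorithm~\ref{alg} satisfies
\[
\mR(T)\le\underbrace{\sum_{i=1}^N\widetilde C_i}_{(a)}
+\underbrace{\Dmax\,T\,\frac KM}_{(b)}
+\underbrace{\sum_{i=1}^{N-1}\Dmaxi{i+1}d_i}_{(c)}
+\underbrace{NT\Dmax K\delta}_{(d)},
\]
where $\widetilde C_i=\big(6L^2K^2\log T/(\Dmini i)^2+\pi^2/6+K\big)\Dmaxi i$.
\end{theorem}

The four terms pay for learning, forced exploration, detection delay and failure of the detector. Terms (a) and (c) are those of \citet{zhou}, and (d) is one third of theirs. Their term (b) is $\Dmax Tp$, which equals ours when $M=K/p$. Their stated bound thus holds for every $p$ with the unrounded period, and for their own period whenever $K/p$ is an integer.

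\begin{remark}[Rounding]
\label{rem:round}
For $M=\lfloor K/p\rfloor$ we have $p\le K/M<p(1+1/M)\le2p$, and $K/M$ cannot in general be replaced by $p$. Take $N=1$, $K=3$ and $p=2/3$, so that $M=4$, and let $\alpha=0.99$ and $\delta=1/T$. Let $\mF$ consist of all nonempty sets and let every base reward equal $1/2$. Set $r_{\bm\mu}(\{1\})=\mu_1$, and $r_{\bm\mu}(S)=0$ for all other $S$. If forced super arms are drawn uniformly, $\{1\}$ is played on average at most $1/4+1$ times per period. For $T$ divisible by $4$, this gives
\[
\mR(T)\ge\tfrac T2\big(\alpha-\tfrac5{16}\big)=0.6775\cdot\tfrac T2 .
\]
The assumptions of \citet{zhou} hold for large $T$, but their stated bound is $0.66\cdot\frac T2+\mathcal O(\log T)$.
\end{remark}

Rounding does not affect the tuned rates.
\begin{corollary}
\label{cor}
In Theorem~\ref{thm:main}, let $N\ge2$, $\delta=1/T$, $M\in\{\lfloor K/p\rfloor,K/p\}$ and $\Dch{\min}=\min_i\Dch i$. Then
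\[
\mR(T)=\mathcal O\left(\frac{NL^2K^2\Dmax\log T}{(\Dmin)^2}+\frac{\Dmax\,\rho}{(\Dch{\min})^2}\right)
\]
in each of the following cases:
\begin{enumerate}
\item ($N$ known) $p=\sqrt{NK\log T/T}<1$ and $\rho=\sqrt{NKT\log T}$;
\item ($N$ unknown) $p=\sqrt{K\log T/T}<1$ and $\rho=N\sqrt{KT\log T}$.
\end{enumerate}
\end{corollary}

The theorem follows from three lemmas. The first is the only probabilistic statement we need about the detector. For a stream, call a pair $1\le s<n$ \emph{admissible} if $\theta_1=\dots=\theta_s$ and $\theta_{s+1}=\dots=\theta_n$. The two common values may or may not be equal, and admissibility may be random.

\begin{lemma}[Two-block deviation inequality]
\label{lem:blocks}
For any stream, with probability at least $1-\delta$, every admissible pair satisfies $Z_{s,n}(\theta_1,\theta_n)<\beta(n,\delta)$.
\end{lemma}

We apply this to $NK$ streams. For $1\le i\le N$ and $k\in\mK$, let $t_1<t_2<\cdots$ list all rounds after $\tau_{i-1}$ in which $k$ is sampled, including those after later restarts. The \emph{stream $(i,k)$} is $Y_j=X_{k,t_j}$. When the list runs out, put $t_j=\infty$ and $Y_j=1/2$. Each $t_j$ is a stopping time for $(\mH_t)$, so we may take $\mG_{j-1}=\mH_{t_j}$. Applying~\eqref{eq:mean} on each event $\{t_j=t\}$ shows that $\theta_j=\mu_{k,t_j}$ whenever $t_j<\infty$. During epoch $i$, the history of arm $k$ is an initial part of this stream.

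Nothing here requires $\tau_{i-1}$ to be near a change-point. If $\mE$ is the event that the conclusion of Lemma~\ref{lem:blocks} holds for all $NK$ streams, then
\begin{equation}
\label{eq:E}
\Prob(\mE^c)\le NK\delta .
\end{equation}

\begin{lemma}[Timely restarts]
\label{lem:detect}
On $\mE$, we have $\nu_i<\tau_i\le\nu_i+d_i$ for $1\le i<N$, and $\tau_N>T$.
\end{lemma}

\begin{lemma}[Bad rounds between a restart and the next change]
\label{lem:ucb}
For each $i\le N$ there is a random variable $U_i\ge0$ with $\E U_i\le\pi^2/6$ such that, on $\mE$, the number of rounds in $(\tau_{i-1},\nu_i]$ that play a bad super arm is at most
\[
\frac{6L^2K^2\log T}{(\Dmini i)^2}+U_i+K+\frac KM(\nu_i-\nu_{i-1}).
\]
\end{lemma}

On $\mE$, every round lies either in an interval covered by Lemma~\ref{lem:ucb} or in a delay bounded by Lemma~\ref{lem:detect}. Adding these costs and taking one expectation gives the theorem.

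\section{Conclusion and Future Work}
\label{sec:conc}
One inequality controls both kinds of detector error in \texttt{GLR-CUCB}. When the two blocks have the same mean, it keeps the detector silent. When their means are far apart, it forces the detector to fire. Lemmas~\ref{lem:blocks} and~\ref{lem:detect} use nothing about the choice of super arms beyond (S3), so they also apply to other learners with this detector and global restarts. The argument needs every segment to be long enough for detection. It would be interesting to have an equally short analysis that allows some changes to be missed.

\begin{thebibliography}{99}
\bibitem[Besson and Kaufmann(2019)]{bk}
L.~Besson and E.~Kaufmann. The generalized likelihood ratio test meets klUCB: an improved algorithm for piece-wise non-stationary bandits. arXiv:1902.01575v1, 2019.

\bibitem[Besson et~al.(2022)]{bkms}
L.~Besson, E.~Kaufmann, O.-A.~Maillard, and J.~Seznec. Efficient change-point detection for tackling piecewise-stationary bandits. \emph{Journal of Machine Learning Research}, 23, 2022.

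\bibitem[Cao et~al.(2019)]{cao}
Y.~Cao, Z.~Wen, B.~Kveton, and Y.~Xie. Nearly optimal adaptive procedure with change detection for piecewise-stationary bandit. In \emph{AISTATS}, 2019.

\bibitem[Chen et~al.(2013)]{chen}
W.~Chen, Y.~Wang, and Y.~Yuan. Combinatorial multi-armed bandit: general framework and applications. In \emph{ICML}, 2013.

\bibitem[Gafni et~al.(2026)]{gafni}
T.~Gafni, G.~Iyengar, and A.~Zeevi. The cost of learning under multiple change points. arXiv:2602.11406, 2026.

\bibitem[Garivier and Moulines(2011)]{garivier}
A.~Garivier and E.~Moulines. On upper-confidence bound policies for switching bandit problems. In \emph{ALT}, 2011.

\bibitem[Gerogiannis et~al.(2026)]{gerogiannis}
A.~Gerogiannis, Y.-H.~Huang, S.~Bose, and V.~V.~Veeravalli. Detection augmented learning in non-stationary bandit environments. arXiv:2610.25782, 2026.

\bibitem[Huang et~al.(2025)]{huang}
Y.-H.~Huang, A.~Gerogiannis, S.~Bose, and V.~V.~Veeravalli. Detection augmented bandit procedures for piecewise stationary MABs: a modular approach. arXiv:2501.01291, 2025.

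\bibitem[Kaufmann and Koolen(2021)]{kk}
E.~Kaufmann and W.~M.~Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1811.11419.

\bibitem[Krichevsky and Trofimov(1981)]{kt}
R.~Krichevsky and V.~Trofimov. The performance of universal encoding. \emph{IEEE Transactions on Information Theory}, 27(2), 1981.

\bibitem[Liu et~al.(2018)]{liu}
F.~Liu, J.~Lee, and N.~Shroff. A change-detection based framework for piecewise-stationary multi-armed bandit problem. In \emph{AAAI}, 2018.

\bibitem[Maillard(2019)]{maillard}
O.-A.~Maillard. Sequential change-point detection: Laplace concentration of scan statistics and non-asymptotic delay bounds. In \emph{ALT}, PMLR 98:610--632, 2019.

\bibitem[Orabona and Jun(2021)]{oj}
F.~Orabona and K.-S.~Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. arXiv:2110.14099, 2021.

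\bibitem[Saha and Ramdas(2026)]{saha}
A.~Saha and A.~Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.

\bibitem[Shafer et~al.(2011)]{shafer}
G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk. Test martingales, Bayes factors and $p$-values. \emph{Statistical Science}, 26(1), 2011.

\bibitem[Thompson(1933)]{thompson}
W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

\bibitem[Zhou et~al.(2019)]{zhou}
H.~Zhou, L.~Wang, L.~R.~Varshney, and E.-P.~Lim. A near-optimal change-detection based algorithm for piecewise-stationary combinatorial semi-bandits. arXiv:1908.10402, 2019.
\end{thebibliography}

\newpage
\appendix
\begin{center}
\textbf{\Large Appendix}
\end{center}

\section{Detailed Proof of Theorem~\ref{thm:main}}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:blocks}}
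\begin{proof}
For $q\in(0,1)$ and $0\le s\le n$, let
\[
\Lambda_{s,n}(q)=\prod_{j=s+1}^n\Big(\frac q{\theta_j}\Big)^{Y_j}\Big(\frac{1-q}{1-\theta_j}\Big)^{1-Y_j}.
\]
If $\theta_j\in\{0,1\}$, then $Y_j=\theta_j$ almost surely, and we read a zeroth power as $1$. Since $a^yb^{1-y}\le ya+(1-y)b$, each factor has conditional mean at most $1$. So $\Lambda_{s,n}(q)$ is a nonnegative supermartingale in $n\ge s$, starting at $1$. When $\theta_{s+1}=\dots=\theta_n$,
\begin{equation}
\label{eq:LR}
\log\Lambda_{s,n}(q)=(n-s)\big[\kl(\bar Y_{s+1:n},\theta_n)-\kl(\bar Y_{s+1:n},q)\big].
\end{equation}

\emph{The first block.} Let $A_s=s\,\kl(\bar Y_{1:s},\theta_1)$ if $\theta_1=\dots=\theta_s$, and $A_s=0$ otherwise. We start with Chernoff's argument. If $A_s>a>0$, some $q$ between $\theta_1$ and $\bar Y_{1:s}$ solves $s\,\kl(q,\theta_1)=a$. As a function of $\bar Y_{1:s}$, the quantity $\log\Lambda_{0,s}(q)$ is affine, negative at $\theta_1$ and equal to $a$ at $q$. Hence $\Lambda_{0,s}(q)\ge e^a$. The equation has at most two roots, both $\mG_0$-measurable, so Markov's inequality gives $\Prob(A_s>a)\le2e^{-a}$.

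Put $g(a)=e^a/(2+a)^2$ for $a\ge0$. Since $(\log g)'(a)=a/(2+a)$, the function $g$ is increasing, and for $b\ge0$,
\begin{equation}
\label{eq:g}
g(a+b)\le g(a)e^b\quad(a\ge0),\qquad g(a+b)\ge g(a)e^{b/2}\quad(a\ge2).
\end{equation}
The tail bound and integration by parts give
\begin{equation}
\label{eq:first}
\E g(A_s)\le2g(0)+2\int_0^\infty g'(a)e^{-a}\,da=2\int_0^\infty\frac{da}{(2+a)^2}=1.
\end{equation}

\emph{The second block.} The mixture
\[
W_{s,n}=\int_0^1\Lambda_{s,n}(q)\,\frac{dq}{\pi\sqrt{q(1-q)}}
\]
is also a nonnegative supermartingale starting at $1$. For an admissible pair, write $m=n-s$, $y=\bar Y_{s+1:n}$ and $B=m\,\kl(y,\theta_n)$. By~\eqref{eq:LR} and the beta integral,
\[
W_{s,n}=e^B\,\frac{\gamma(my)\,\gamma(m-my)}\pi\,\frac{(m/e)^m}{m!},\qquad\text{where }\gamma(z)=\Gamma(z+\tfrac12)(e/z)^z .
\]
Concavity of $\psi$ gives $\log z=\int_z^{z+1}\psi\le\psi(z+\frac12)$. Thus $(\log\gamma)'(z)=\psi(z+\frac12)-\log z\ge0$, and $\gamma\ge\gamma(0)=\sqrt\pi$. The bound on $m!$ now yields
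\begin{equation}
\label{eq:second}
W_{s,n}\ge\frac{e^B}{e\sqrt n}.
\end{equation}

\emph{The threshold.} Let $x=\frac12\log(3n^{3/2}/\delta)$ and $v=h^{-1}(1+x)$. Since $1+x>h(2)$, we have $2v-2\ge2$. Also $g(2v-2)=e^{2h(v)-2}/4=3n^{3/2}/(4\delta)$. By~\eqref{eq:Q}, the threshold $\beta(n,\delta)$ exceeds $2v-2$ by at least $2+2\log(\pi^2/3)+6\log(1+\log n)$. The second inequality in~\eqref{eq:g} gives
\begin{equation}
\label{eq:thr}
g(\beta(n,\delta))\ge\frac{e\pi^2}4\cdot\frac{n^{3/2}(1+\log n)^3}\delta\ge\frac{2e\,n^{3/2}(1+\log n)^2}\delta .
\end{equation}

\emph{Combining the blocks.} Fix $s$. By~\eqref{eq:first}, the process $\big(g(A_s)W_{s,n}\big)_{n\ge s}$ is a nonnegative supermartingale with initial mean at most $1$. Suppose that for some $n$ the pair $(s,n)$ is admissible and $Z_{s,n}(\theta_1,\theta_n)=A_s+B\ge\beta(n,\delta)$. Then \eqref{eq:second}, \eqref{eq:g} and~\eqref{eq:thr} give
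\[
g(A_s)W_{s,n}\ge\frac{g(A_s+B)}{e\sqrt n}\ge\frac{2s(1+\log s)^2}\delta .
\]
By Ville's inequality, this has probability at most $\delta/\big(2s(1+\log s)^2\big)$. Summing over $s$ finishes the proof, because
\[
\sum_{s\ge1}\frac1{s(1+\log s)^2}\le1+\int_1^\infty\frac{dz}{z(1+\log z)^2}=2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:detect}}
\begin{proof}
Fix an outcome in $\mE$. We argue by induction on $i$, assuming $\nu_{i-1}\le\tau_{i-1}\le\nu_{i-1}+d_{i-1}$, which holds for $i=1$.

All samples of an arm $k$ taken in $(\tau_{i-1},\nu_i]$ have conditional mean $\mu_k^i$, so every pair $(s,n)$ within them is admissible. By~\eqref{eq:pool},
\[
Z_{s,n}(\bar Y_{1:n},\bar Y_{1:n})\le Z_{s,n}(\mu_k^i,\mu_k^i)<\beta(n,\delta).
\]
Hence $\tau_i>\nu_i$, which for $i=N$ is all we need.

Now let $i<N$ and suppose that $\tau_i>\nu_i+d_i$. Write $\Delta=\Dch i$ and $\beta=\beta(T,\delta)$, and choose $k$ with $|\mu_k^{i+1}-\mu_k^i|=\Delta$. Let $s$ and $m$ count its samples in $(\tau_{i-1},\nu_i]$ and $(\nu_i,\nu_i+d_i]$. By Assumption~\ref{as:gap}, these intervals lie in segments $i$ and $i+1$, and each has at least $d_i$ rounds. By (S3),
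\[
s,m\ge\lfloor d_i/M\rfloor\ge d_ip/K-1\ge4\beta/\Delta^2 .
\]
Put $n=s+m\le T$. By the Pinsker and Cauchy--Schwarz inequalities, whenever $Z_{s,n}(\lambda,\lambda')<\beta$ we have
\[
|\bar Y_{1:s}-\lambda|+|\bar Y_{s+1:n}-\lambda'|<\sqrt{\frac\beta2\Big(\frac1s+\frac1m\Big)}\le\frac\Delta2 .
\]
This applies to $(\lambda,\lambda')=(\mu_k^i,\mu_k^{i+1})$, because $(s,n)$ is admissible and $\beta(n,\delta)\le\beta$. It also applies to $\lambda=\lambda'=\bar Y_{1:n}$, because the detector did not fire at the $n$th sample. Adding the two inequalities gives
\[
\Delta\le|\mu_k^i-\bar Y_{1:s}|+|\bar Y_{1:s}-\bar Y_{1:n}|+|\bar Y_{1:n}-\bar Y_{s+1:n}|+|\bar Y_{s+1:n}-\mu_k^{i+1}|<\Delta,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ucb}}
\begin{proof}
Call an integer $u\in[K,T-1]$ \emph{exceptional} if, for some $k\in\mK$ and $1\le n\le u$, the stream $(i,k)$ satisfies
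\[
\frac1n\sum_{j\le n}(Y_j-\theta_j)\notin\left[-\sqrt{\frac{3\log u}{2n}},\ \sqrt{\frac{3\log T}{2n}}\right].
\]
Let $U_i$ be the number of exceptional integers. It is zero if $T\le K$. Otherwise, Hoeffding--Azuma gives
\[
\E U_i\le\sum_{u=K}^{T-1}Ku\,(u^{-3}+T^{-3})\le\sum_{u=K}^{T-1}\frac K{u^2}+\frac KT\le\sum_{u\ge K}\frac K{u^2}\le\frac{\pi^2}6 .
\]
For the last step, note that the terms with $jK\le u<(j+1)K$ sum to at most $1/j^2$.

Now fix an outcome in $\mE$. By Lemma~\ref{lem:detect}, the interval $(\tau_{i-1},\nu_i]$ lies in both epoch $i$ and segment $i$. By (S2), at most $K+K(\nu_i-\nu_{i-1})/M$ of its rounds are forced. At most $U_i$ of its rounds $t$ have $u=t-1-\tau_{i-1}$ exceptional.

In any remaining round, (S1) gives $u\ge K$ and $1\le n_k\le u$ for all $k$. Since $u$ is not exceptional,
\[
0\le\UCB(k)-\mu_k^i\le\sqrt{6\log T/n_k}\qquad(k\in\mK).
\]
If $S_t$ is bad, then monotonicity, the oracle guarantee and the Lipschitz bound give
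\[
\Dmini i\le\alpha\max_Sr_{\UCB}(S)-r_{\bm\mu^i}(S_t)\le r_{\UCB}(S_t)-r_{\bm\mu^i}(S_t)\le L\Big(\sum_{k\in S_t}\frac{6\log T}{n_k}\Big)^{1/2}.
\]
So some $k\in S_t$ has $1\le n_k\le\ell$, where $\ell=6L^2K\log T/(\Dmini i)^2$. Playing $S_t$ increases this counter, so there are at most $K\ell$ such rounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
A round in segment $i$ costs at most $\Dmaxi i$ if its super arm is bad, and at most $0$ otherwise. On $\mE$, the intervals $(\tau_{i-1},\nu_i]$ for $i\le N$ and $(\nu_i,\tau_i]$ for $i<N$ partition the horizon. The interval $(\nu_i,\tau_i]$ has at most $d_i$ rounds and lies in segment $i+1$. Off $\mE$, the total cost is at most $T\Dmax$. By Lemma~\ref{lem:ucb}, the total cost on every outcome is therefore at most
\[
\sum_{i=1}^N\Dmaxi i\left(\frac{6L^2K^2\log T}{(\Dmini i)^2}+U_i+K\right)+\Dmax T\frac KM+\sum_{i=1}^{N-1}\Dmaxi{i+1}d_i+T\Dmax\,\mathbb I\{\mE^c\}.
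\]
Take expectations, using $\E U_i\le\pi^2/6$ and~\eqref{eq:E}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Since $h^{-1}(y)\le2y$, we have $\mQ(x)=\mathcal O(1+x)$ and $\beta(T,1/T)=\mathcal O(\log T)$. Using $K/M\le2p$ and $\Dch{\min}\le1$, terms (b) and (c) together are
\[
\mathcal O\left(\Dmax\Big(Tp+\frac{NK\log T}{p\,(\Dch{\min})^2}\Big)\right).
\]
For both choices of $p$ we have $Tp\le\rho=NK\log T/p$. Apart from the logarithmic part of (a), what remains is $\mathcal O(NK\Dmax)$, which is $\mathcal O(\rho\Dmax)$ because $p<1$.
\end{proof}

\end{document}
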